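# Approximate Bayesian computation with the Hilbert distance: an exponential advantage over optimal transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bernton, Jacob, Gerber and Robert proposed the Wasserstein distance as a discrepancy for approximate Bayesian computation (ABC). To save computing time, they also introduced a surrogate that sorts the data along a Hilbert curve, and whose accuracy deteriorates with the dimension $d$ of the observations. We show that the surrogate is asymptotically the better of the two for inference when $d\ge5$. For regular models on the cube, with $n$ observations and $d_\theta$ parameters, ABC with the Hilbert distance recovers the exact posterior in total variation in every dimension $d\geq2$, once the threshold falls just below the order $n^{-1/(2d)}$. The number of simulations per draw can be $n^{d_\theta/2}$ times an arbitrarily slowly growing factor, which no discrepancy can improve for rejection sampling from the prior. In the same models with $d\ge5$, ABC with the exact Wasserstein distance is asymptotically singular with respect to the posterior, unless each acceptance takes $\exp(cn^{\xi})$ simulations, where $\xi\ge1/5$ is explicit. Both results hold for distances of any order $p\in[1,2]$.

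## 1 Introduction

When a model can be simulated but its likelihood cannot be evaluated, ABC approximates the posterior by keeping the parameters whose synthetic data resemble the observations. Bernton et al. (2019) measure this resemblance by the Wasserstein distance between empirical distributions. No information is discarded, so the exact posterior is recovered as the threshold tends to zero with the data fixed. They point out that this gives no guarantee that a useful threshold can be reached, and they leave the effect of the dimension of the observations as an open question.

Their paper also introduces the Hilbert distance, which sorts both data sets along a space-filling curve and pairs points of equal rank. As an approximation of optimal transport it is poor in large samples. Between two samples from the same regular law it has order $n^{-1/(2d)}$, whereas the Wasserstein distance has order $n^{-1/d}$ for $d\ge3$. It has accordingly been regarded as a device for small dimensions (e.g. Nadjahi et al., 2020).

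We compare the two distances by the number of simulations they need to recover the posterior, and find that the ranking is reversed. With the Hilbert distance, this number grows with $n$ as it would with a low-dimensional sufficient statistic, whatever $d$ is. With the Wasserstein distance and $d\ge5$, it is exponential in a power of $n$. The separation holds in every model satisfying our regularity assumptions.

The next subsections fix notation, recall the method and the two distances, and review earlier results.

### 1.1 Set-up and notation

Observations take values in $\mathcal Y=[0,1]^d$, $d\ge2$, with the Euclidean norm $|\cdot|$. The model is $\{\mu_\theta:\theta\in\mathcal H\}$, with $\mathcal H\subset\mathbb R^{d_\theta}$ and densities $f_\theta$. The prior and its density are both written $\pi$. The data $y_{1:n}$ are i.i.d. from $\mu_{\theta_\star}$. Under $P_\theta$, the synthetic data $z_{1:n}$ are i.i.d. from $\mu_\theta$.

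Let $\phi=\nabla_\theta\log f_\theta|_{\theta=\theta_\star}$ be the score, $\mathcal I$ its covariance matrix, and $S(y_{1:n})=n^{-1/2}\sum_i\phi(y_i)$. Total variation distances take values in $[0,1]$. Positive constants $c,C$ may change from line to line. They may depend on the model, the prior, $\theta_\star$, $d$ and $p$, but not on $n$.

### 1.2 Approximate Bayesian computation

For a discrepancy $\mathcal D$ and a threshold $\varepsilon>0$, define
$$
Z_\varepsilon(\theta)=P_\theta\{\mathcal D(y_{1:n},z_{1:n})\le\varepsilon\},\qquad \bar Z_\varepsilon=\int Z_\varepsilon\,d\pi,\qquad \pi^\varepsilon_{y_{1:n}}(d\theta)=\frac{Z_\varepsilon(\theta)\,\pi(d\theta)}{\bar Z_\varepsilon}.
$$
The last measure is the ABC posterior. Rejection sampling from the prior uses on average $1/\bar Z_\varepsilon$ simulations per draw. Any sampler that simulates fresh data sets, however it chooses the parameters, uses on average at least $1/\sup_\theta Z_\varepsilon(\theta)$ simulations per acceptance. We measure the error by
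$$
\Delta_n(\varepsilon)=\big\|\pi^\varepsilon_{y_{1:n}}-\pi(\cdot\mid y_{1:n})\big\|_{\rm TV}.
$$

### 1.3 Wasserstein and Hilbert distances

Fix $p\in[1,2]$. The Hilbert curve $H:[0,1]\to\mathcal Y$ is Hölder continuous with exponent $1/d$, preserves Lebesgue measure, and is invertible outside null sets. For each $m$, it maps the $2^{dm}$ consecutive intervals of length $2^{-dm}$ onto the distinct dyadic cubes of side $2^{-m}$ (Sagan, 1994). Write $y_{(i)}$ and $z_{(i)}$ for the data sorted by their preimages under $H$. Then
$$
\mathcal W_p(y_{1:n},z_{1:n})^p=\min_{\sigma}\frac1n\sum_{i=1}^n|y_{\sigma(i)}-z_i|^p,\qquad \mathfrak H_p(y_{1:n},z_{1:n})^p=\frac1n\sum_{i=1}^n|y_{(i)}-z_{(i)}|^p,
$$
where $\sigma$ ranges over permutations.

### 1.4 Related works and plan

For finitely many summary statistics, Frazier et al. (2018) and Li and Fearnhead (2018) describe the limiting shape of the ABC posterior and its acceptance rate. For distances between empirical distributions, Bernton et al. (2019) and Legramanti et al. (2022) prove concentration bounds, and the former cover the Hilbert distance in well-specified models. These bounds concern thresholds above the sampling error of the distance and do not identify the shape of the ABC posterior. Li et al. (2022) bound that sampling error by $O(n^{-1/(2\max\{d,p\})})$ for the Hilbert distance. We work below this level.

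For the uniform law on the torus, Feng and Mordant (2026) and Feng (2026) determine the fluctuations of the one-sample quadratic transport cost, whose variance has order $n^{-1-4/d}$ for $d\ge5$. Our lower bound reflects the same scale. It requires a different estimate, which concerns two samples, is conditional on one of them, and holds far into the lower tail. Its proof follows the general idea of bounding fluctuations from below through a small change of measure (Chatterjee, 2019).

Our positive result concerns a Gaussian measure conditioned on a small set with a random center. Probabilities of randomly centered balls are studied by Dereich and Lifshits (2005), and conditional exponential moments on centered convex sets by Shepp and Zeitouni (1992). Our sets need not be convex. We handle them by exchanging two independent paths where they meet, a classical device (Karlin and McGregor, 1959; van den Berg, 1993).

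Section 2 explains the mechanism, Section 3 states the results, and Section 4 discusses their scope. Proofs are in the appendix.

## 2 Hilbert ABC

We call $\pi^\varepsilon_{y_{1:n}}$ with $\mathcal D=\mathfrak H_p$ the Hilbert ABC posterior. Throughout, $q=p/d\le1$.

### 2.1 Reduction to the unit interval

Under Assumption 3.1 below, $\Lambda(t)=\int_0^tf_{\theta_\star}(H(s))\,ds$ is a bi-Lipschitz bijection of $[0,1]$. The curve $\gamma=H\circ\Lambda^{-1}$ is therefore $1/d$-Hölder, and it sends the uniform law to $\mu_{\theta_\star}$. We may write $y_i=\gamma(U_i)$ and $z_i=\gamma(U_i')$, where the $U_i$ are uniform and, under $P_\theta$, the $U'_i$ have distribution function
$$
G_\theta(t)=\int_0^t(f_\theta/f_{\theta_\star})(\gamma(s))\,ds .
$$
Almost surely,
$$
\mathfrak H_p(y_{1:n},z_{1:n})^p=\frac1n\sum_{i=1}^n|\gamma(U_{(i)})-\gamma(U'_{(i)})|^p. \tag{1}
$$

### 2.2 Why sorting helps

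This subsection is informal. Moving the parameter by $n^{-1/2}$ moves the order statistics in (1) by $n^{-1/2}$, which is also the size of their random fluctuations. The roughness of $\gamma$ magnifies both effects to $n^{-1/(2d)}$. Thus the distance is large, but its signal-to-noise ratio does not decay with $n$. More precisely, $n^{q/2}\mathfrak H_p^p$ is comparable to $\int_0^1|B'-B|^q$ for two independent Brownian bridges. The difficulty is to show that conditioning this quantity to be small also forces the scores to agree, since these are stochastic integrals of the rough function $\phi\circ\gamma$.

Optimal matching removes most of the large-scale mismatch, and its cost is dominated by the local arrangement of the points. The same parameter change has a second-order effect of size one on $n\mathcal W_2^2$. The local arrangement contributes noise of size $n^{1/2-2/d}$, which is much larger when $d\ge5$.

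## 3 Theoretical properties

We first study Hilbert ABC above and below the critical threshold, and then the Wasserstein distance. The following assumptions are in force throughout.

**Assumption 3.1.** The set $\mathcal H$ is compact and convex, with $\theta_\star$ in its interior. The function $(\theta,y)\mapsto f_\theta(y)$ is positive and three times continuously differentiable on $\mathcal H\times\mathcal Y$. The model is identifiable and $\mathcal I$ is nonsingular.

**Assumption 3.2.** The prior density is positive and Lipschitz on $\mathcal H$.

### 3.1 Concentration above the critical threshold

**Proposition 3.1.** *Let $\mathcal D=\mathfrak H_p$ and $\liminf n\varepsilon_n^{2d}>0$. Then $1/\bar Z_{\varepsilon_n}=O_{\mathbb P}(n^{d_\theta/2})$. For every $M_n\to\infty$, the ABC posterior mass of $\{|\theta-\theta_\star|>M_n\varepsilon_n^d\}$ tends to zero in probability.*

The radius is the $d$-th power of the threshold, so a threshold of order $n^{-1/(2d)}$ already gives the parametric rate.

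### 3.2 Recovery of the posterior below the critical threshold

Set
$$
L_n=\frac1{n\varepsilon_n^{2d}},\qquad\kappa=\frac1{100d}.
$$

**Theorem 3.1.** *Let $\mathcal D=\mathfrak H_p$, and let $\varepsilon_n$ be deterministic with $L_n\le n^\kappa$. Then $\Delta_n(\varepsilon_n)\to0$ in probability if and only if $L_n\to\infty$. In that case*
$$
\Delta_n(\varepsilon_n)=O_{\mathbb P}\big(L_n^{-1/d}(\log L_n)^{4+2d/p}\big),
$$
*and, with probability tending to one,*
$$
n^{d_\theta/2}e^{cL_n}\le1/\bar Z_{\varepsilon_n}\le n^{d_\theta/2}e^{CL_n}.
$$

The sequence $L_n$ may diverge as slowly as we like. The resulting cost cannot be improved, as the next statement shows. It is familiar for summary statistics (Frazier et al., 2018), and we include a short proof for arbitrary discrepancies.

**Proposition 3.2.** *For any sequence of discrepancies and thresholds, if $\Delta_n(\varepsilon_n)\to0$ in probability, then $n^{d_\theta/2}\bar Z_{\varepsilon_n}\to0$ in probability.*

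### 3.3 Cost of the exact Wasserstein distance

For $d\ge5$, let
$$
\xi=\min\Big\{1-\frac4d,\ \frac{1+p-2p/d}{3}\Big\}\ge\frac15 .
$$
Note that $\xi=1-4/d$ if $p=2$ or $d\le10$.

**Theorem 3.2.** *Let $d\ge5$ and $\mathcal D=\mathcal W_p$. For each $\alpha\in(0,1)$ there is $c_\alpha>0$ such that, for large $n$ and with probability at least $1-\alpha$, the following holds for all $\varepsilon>0$ simultaneously:*
$$
\Delta_n(\varepsilon)\le1-\alpha\quad\Longrightarrow\quad\sup_{\theta\in\mathcal H}Z_\varepsilon(\theta)\le\exp(-c_\alpha n^\xi).
$$

Because the statement is uniform in $\varepsilon$ and $\theta$, it covers adaptive thresholds and proposals, such as those of sequential Monte Carlo. Taking $L_n=\min\{\sqrt{\log\omega_n},n^\kappa\}$ in Theorem 3.1 gives the separation.

**Corollary 3.1.** *Let $\omega_n\to\infty$. For every $d\ge2$, there are thresholds for which Hilbert ABC satisfies $\Delta_n\to0$ in probability and, with probability tending to one, uses on average at most $\omega_nn^{d_\theta/2}$ simulations per draw. For $d\ge5$, Wasserstein ABC with $\exp(o(n^\xi))$ expected simulations per acceptance satisfies $\Delta_n\to1$ in probability.*

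## 4 Discussion

Neither closeness to the Wasserstein distance nor the speed at which a distance vanishes between two samples determines its value for ABC. The Hilbert distance does badly on both counts, yet its simulation cost has the optimal order in $n$. For $d\ge5$, replacing its assignment by the optimal one makes the posterior unreachable at any polynomial cost.

The dimension has not disappeared from Hilbert ABC. The constants depend on $d$, and with $\omega n^{d_\theta/2}$ simulations per draw our error bound is of order $(\log\omega)^{-1/d}$, up to factors of $\log\log\omega$. The results are asymptotic and do not locate the sample size at which the ranking reverses. We have not optimized $\kappa$.

Theorem 3.1 concerns a fixed curve, as in the definition of Bernton et al. (2019). Their software builds the curve around each point set, and that variant is not covered. We also do not treat the swapping distance, unbounded supports, dependent data or misspecification. Theorem 3.2 makes no claim for $d\le4$, and it does not bound the cost of samplers that manipulate the simulator's internal random variables.

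## Appendix A: Proofs

Besides standard concentration inequalities, we use three results.

* A uniform empirical process $\alpha_n$ and a Brownian bridge $B$ can be coupled so that $\mathbb P\{\sqrt n\|\alpha_n-B\|_\infty>C\log n+x\}\le Ce^{-cx}$ for all $x>0$ (Komlós et al., 1975).
* If a Borel set has centered Gaussian measure at least $1/4$, then a sample lies within Cameron–Martin distance $x$ of it, outside an event of probability $Ce^{-x^2/4}$ (Borell, 1975).
* If $p<d/2$, the expected value of $\mathcal W_p^p$ between any law on $\mathcal Y$ and its empirical version is at most $Cn^{-p/d}$ (Fournier and Guillin, 2015).

Write $v=\sqrt n(\theta-\theta_\star)$. Assumption 3.1 gives
$$
E_{\theta_\star}(dP_\theta/dP_{\theta_\star})^2\le e^{C|v|^2},\qquad E_\theta(dP_{\theta_\star}/dP_\theta)^2\le e^{C|v|^2}. \tag{2}
$$
The exact posterior of $v$ is within $O_{\mathbb P}(n^{-1/4})$ of $\mathcal N(\mathcal I^{-1}S(y_{1:n}),\mathcal I^{-1})$ in total variation. This is the classical Laplace approximation. Taylor expansion applies for $|v|\le\log n$. Beyond that range, local concavity and the uniform law of large numbers bound the likelihood ratio by $e^{-c|v|^2}$, with probability tending to one.

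### A.1 Distant parameters

In Sections A.1 and A.2, $\mathcal D=\mathfrak H_p$, and $\alpha_n$ is the empirical process of the $U_i$.

**Lemma A.1.** *For each $a\in(0,1)$ there is a set $E_a\subset[0,1]$, depending on $a$ only through an integer of size $O(1+\log(1/a))$, such that:*

1. *if $t\in E_a$, $s\in[0,1]$ and $|s-t|\ge a$, then $|\gamma(s)-\gamma(t)|\ge ca^{1/d}$;*
2. *every interval $J\subset[0,1]$ with $|J|\ge4a$ satisfies $|J\cap E_a|\ge c|J|$.*

*Proof.* Let $m$ be the first level at which all the intervals $\Lambda([j2^{-dm},(j+1)2^{-dm}])$ are shorter than $a$. Then $2^{-dm}\asymp a$, and $\gamma$ maps each interval onto a dyadic cube. In each interval, keep the points mapped into the concentric cube of half the side. They form a fraction at least $c$ of the interval, which gives the second claim. In the first claim, $s$ belongs to a different interval from $t$, so $\gamma(s)$ belongs to a different cube. ∎

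**Lemma A.2.** *With probability tending to one, $Z_\varepsilon(\theta)\le2e^{-c|v|^2}$ for all $\varepsilon>0$ and $\theta\in\mathcal H$ such that $|v|\ge C(\sqrt n\,\varepsilon^d+\|\alpha_n\|_\infty)$.*

*Proof.* Put $\delta=|\theta-\theta_\star|$. The function $G_\theta(t)-t$ is $C\delta$-Lipschitz, and its supremum norm is at least $c\delta$. Near $\theta_\star$, the latter follows from
$$
G_\theta(t)-t=(\theta-\theta_\star)\cdot\int_0^t\phi\circ\gamma+O(\delta^2)
$$
and the nonsingularity of $\mathcal I$. Elsewhere it follows from identifiability and compactness. Hence $|G_\theta(t)-t|\ge3c_1\delta$ on an interval $J$ of length at least $c_1$, for a constant $c_1>0$.

Suppose that the empirical distribution functions of both samples are within $c_1\delta$ of their expectations. For the $U_i$ this holds by hypothesis. For the $U'_i$ it fails with probability at most $2e^{-c|v|^2}$, by the Dvoretzky–Kiefer–Wolfowitz inequality. Then $|U_{(i)}-G_\theta(U'_{(i)})|\le2c_1\delta$. Since $G_\theta$ is Lipschitz, $U_{(i)}\in J$ implies $|U_{(i)}-U'_{(i)}|\ge a:=c_2\delta$, where $c_2$ is small enough that $4a\le c_1$.

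As $\|\alpha_n\|_\infty\ge1/(2\sqrt n)$, we have $a\ge c/n$, so only $O(\log n)$ sets $E_a$ occur. The Vapnik–Chervonenkis inequality and a union bound show that the empirical frequencies of all the sets $J\cap E_a$ converge uniformly to their measures. By Lemma A.1, a fraction at least $c$ of the terms in (1) are then at least $c\delta^q$. Thus $\mathfrak H_p\ge c\delta^{1/d}>\varepsilon$. ∎

### A.2 Gaussian approximation

Work under $P_{\theta_\star}$. Couple the two uniform samples with bridges $B$ and $B'$ as above, the two pairs being independent. Divide $[0,1]$ into $m=\lceil n^{1/4}\rceil$ equal intervals, and let $J(t)$ be the one containing $t$. Let $\bar\phi(t)$ be the average of $\phi\circ\gamma$ over $J(t)$. Extend $\gamma$ by constants outside $[0,1]$, and define
$$
V_n(t,x)=n^{q/2}\,m\int_{J(t)}\Big|\gamma\Big(s+\frac{x}{2\sqrt n}\Big)-\gamma\Big(s-\frac{x}{2\sqrt n}\Big)\Big|^pds\qquad(|x|\le2n^\kappa).
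$$
For larger $|x|$, set $V_n(t,x)=|x|^q$. Hölder continuity and Lemma A.1, with $a=|x|/\sqrt n$, give for large $n$
$$
V_n(t,-x)=V_n(t,x),\qquad c|x|^q\le V_n(t,x)\le C|x|^q. \tag{3}
$$

**Lemma A.3.** *Each of the two pairs has a good event, of probability at least $1-C\exp(-cn^{2\kappa})$, with the following properties. On it, the normalized score $S$ of the sample is within $Cn^{-4\kappa}$ of the integral of $\bar\phi$ against its bridge, and the average observed information at $\theta_\star$ is within $n^{-1/4}$ of $\mathcal I$. When both good events hold,*
$$
\Big|n^{q/2}\mathfrak H_p^p-\int_0^1V_n(t,B'_t-B_t)\,dt\Big|\le Cn^{-4\kappa}. \tag{4}
$$

*Proof.* For the first pair, require the bound on the information together with
$$
\|\alpha_n-B\|_\infty\le n^{2\kappa-1/2},\qquad |B_t-B_s|\le n^\kappa|t-s|^{1/4}\ \ \text{for all }s,t,\qquad\Big|\int(\phi\circ\gamma-\bar\phi)\,d\alpha_n\Big|\le n^{\kappa-1/(4d)}.
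$$
Define the second event in the same way. The probability bound follows from the coupling, Fernique's theorem and Hoeffding's inequality, since $\|\phi\circ\gamma-\bar\phi\|_\infty\le Cm^{-1/d}$. The total variation of $\bar\phi$ is at most $Cm$, so summation by parts gives the claim about $S$.

For (4), note that $U_{(i)}=i/n-n^{-1/2}\alpha_n(U_{(i)})$. Hence, for $s\in J(t)$,
$$
U_{(\lceil ns\rceil)}=s-n^{-1/2}\{B_t+O(n^{\kappa-1/16})\},
$$
and likewise for $U'$. By Hölder continuity and $p\le2$,
$$
n^{q/2}|\gamma(U_{(\lceil ns\rceil)})-\gamma(U'_{(\lceil ns\rceil)})|^p=n^{q/2}\big|\gamma(s-B_t/\sqrt n)-\gamma(s-B'_t/\sqrt n)\big|^p+O(n^{(2\kappa-1/16)/d}).
$$
Average over $s\in J(t)$ and translate $s$ by $(B_t+B'_t)/(2\sqrt n)$. The main term becomes $V_n(t,B'_t-B_t)$, with an endpoint error $O(n^{2\kappa-1/4})$. Both errors are $O(n^{-4\kappa})$. Integration in $t$ gives (4). ∎

### A.3 A Brownian bridge conditioned to follow another

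Let $L$ be a large integer. Let $W$ and $b$ be independent Brownian bridges from $0$ to $0$ on $[0,L]$, and put $X=W-b$. We write $\mathsf P$ and $\mathsf E$ for integration over $W$ with $b$ fixed. For a deterministic potential $V$ satisfying (3), set
$$
\Phi_I=\int_IV(t,X_t)\,dt,\qquad\Phi=\Phi_{[0,L]},\qquad\langle g,W\rangle=\int g\,dW.
$$
Let $h$ be a deterministic real step function such that
$$
\int h=0,\qquad|h|\le CL^{-1/2},\qquad|h(s)-h(t)|\le CL^{-1/2-1/d}\quad\text{for }|s-t|\le1. \tag{5}
$$
Finally, put $\ell=\lceil\log^2L\rceil$, $\eta_0=\ell^{1/2+1/q}L^{-1/d}$ and $\eta=\ell\eta_0$.

**Proposition A.1.** *Fix $M\ge1$, and let $u\in[L,2L]$ be deterministic. With probability tending to one over $b$,*
$$
e^{-CL}\le\mathsf P(\Phi\le u-1)\le\mathsf P(\Phi\le u+1)\le e^{-cL}, \tag{6}
$$
*and, for all $|\lambda|\le M\sqrt L$,*
$$
\mathsf E\big[e^{\lambda\langle h,X\rangle};\,\Phi\le u+1\big]\le\exp\{C_M(\ell+\eta^2\lambda^2)\}\,\mathsf P(\Phi\le u-1). \tag{7}
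$$
*The constants and the convergence are uniform over $V$ and $h$ satisfying (3) and (5). The constants in (6) do not depend on $M$.*

*Proof.* We first replace the constraint by a penalty. Let $N_\beta=\mathsf Ee^{-\beta\Phi}$ and $Q=Q_{\beta,b}=e^{-\beta\Phi}\mathsf P/N_\beta$. Write $o_k(\cdot)$ for the oscillation of a path on $[k,k+1]$.

*Step 1: choice of $\beta$.* Let $i<j$ be integers, and prescribe $X_i,X_j\in[-R,R]$. Let $N_{i,j}$ be the expectation of $e^{-\beta\Phi_{[i,j]}}$ under the corresponding bridge for $W$. For bounded $\beta$,
$$
N_{i,j}\ge\exp\Big\{-CR^2-C\sum_{k=i}^{j-1}(1+o_k(b)^2)\Big\}. \tag{8}
$$
To see this, restrict to $|X_k|\le1$ for $i<k<j$, and condition on the values at integer times. On each unit interval, the Gaussian transition density is at least $\exp\{-C(1+o_k(b)^2+X_k^2+X_{k+1}^2)\}$. By Jensen's inequality, the same bound holds for the conditional expectation of $e^{-\beta\Phi_{[k,k+1]}}$. The transition density that normalizes the bridge is at most one, so (8) follows. In particular $N_1\ge e^{-CL}$ with probability tending to one.

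In the other direction, a Brownian motion spends expected time at most $2a$ within distance $a$ of any given path during a unit interval, whatever its starting point. Each unit interval therefore contributes a conditional factor at most $1-c$ to the expectation of $e^{-\Phi}$. On $[0,L-1]$, the bridge has density at most $\sqrt L$ with respect to Brownian motion. Hence $N_1\le e^{-cL}$.

Let $r=2/(2+q)<1$. Brownian rescaling to the interval $[0,\lceil\beta^rL\rceil]$ turns $\beta V$ into a potential that satisfies (3), for large $L$, with constants independent of $\beta$. So for each fixed $\beta>0$, with probability tending to one,
$$
e^{-C\beta^rL}\le N_\beta\le e^{-c\beta^rL}.
$$
Taking $\beta$ small gives $\mathsf P(\Phi\le3L)\le e^{3\beta L}N_\beta\le e^{-cL}$, which is the upper bound in (6). Moreover,
$$
Q(\Phi\le3L)\le e^{-cL}/N_\beta,\qquad Q(\Phi>L/2)\le e^{-\beta L/2}/N_\beta.
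$$
The first bound tends to zero at a small constant $\beta_1$, and the second at a large constant $\beta_2$. By continuity, there is $\beta(b)\in[\beta_1,\beta_2]$ for which
$$
Q(\Phi\le u-1)=1/2. \tag{9}
$$

*Step 2: local moments.* Let $\mathcal G_K$ be the set of paths $b$ such that $\sum_{k=i}^{j-1}o_k(b)^2\le K(j-i)$ whenever $j-i\ge\ell$. This set is closed, convex and symmetric. For a large constant $K$, its probability tends to one, by Chernoff's inequality and a union bound.

In Steps 2 and 3, $b\in\mathcal G_K$ and $\beta\in[\beta_1,\beta_2]$ are arbitrary, and constants may depend on $K$. Divide $[0,L]$ into blocks $I_1,\dots,I_\nu$ with integer endpoints and lengths in $[\ell,2\ell]$. We claim that, for a constant $c_0\in(0,1]$, every block $I=[s,t]$ and every unit vector $g\in L^2(I)$ satisfy
$$
Q\Big[\exp\Big\{\sum_{k=s}^{t-1}\big(c_0|X_k|^q+o_k(W)\big)+\tfrac18\langle g,W\rangle^2\Big\}\Big]\le e^{C\ell}. \tag{10}
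$$

Let $i$ be the last integer at most $s$, and $j$ the first integer at least $t$, at which $|X|\le R$. They exist because $X_0=X_L=0$. To bound the contribution of given values $(i,j)$, condition on the path outside the interval $(i,j)$. Inside, its law is a bridge weighted by $e^{-\beta\Phi_{[i,j]}}/N_{i,j}$. Since $q\le1$, we can choose $c_0$ so that
$$
\beta\Phi_{[i,j]}\ge c_0\sum_{k=i}^{j-1}\big(|X_k|^q-2-o_k(W)-o_k(b)\big).
$$
This cancels the terms $c_0|X_k|^q$ in (10). Among the remaining indices, at least $j-i-|I|-1$ have $|X_k|>R$.

When $\ell\ge R^2$, the mean slope of the unweighted bridge is bounded independently of $R$. Under this bridge, $\exp\{4\sum_{k=i}^{j-1}o_k(W)\}$ has expectation at most $e^{C(j-i)}$. Also, $\langle g,W\rangle$ is Gaussian with variance at most one and mean $O(\sqrt\ell)$. By Cauchy–Schwarz and (8), the contribution of $(i,j)$ is at most
$$
\exp\{C(j-i)-c_0R^q(j-i-|I|-1)\},
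$$
with $C$ independent of $R$. Fixing $R$ with $c_0R^q\ge C+1$ and summing over $i,j$ proves (10).

With norms taken under $Q$, it follows that for every block $I$ and $g\in L^2(I)$,
$$
\|X_k\|_4\le C\ell^{1/q},\qquad\|\langle g,W\rangle\|_4\le C\sqrt\ell\,\|g\|_{L^2},\qquad\|\Phi_I\|_2\le C\ell,\qquad Q(\Phi_I>C\ell)\le e^{-\ell}. \tag{11}
$$

*Step 3: variances.* Let $W',W''$ be independent with law $Q$, for the same $b$. In any given block they meet with probability at least $1-Ce^{-c\ell}$.

Indeed, by (10), outside an event of probability $2e^{-\ell}$, at least half the indices $k$ in the block have $|X'_k|$, $|X''_k|$, $|W'_{k+1}-W'_k|$, $|W''_{k+1}-W''_k|$ and $o_k(b)$ all bounded by a constant. Given the values at integer times, the unit pieces are independent. Each has density at least $e^{-\beta\Phi_{[k,k+1]}}$ with respect to a Brownian bridge. At each such index, two bridges meet while staying within a constant distance of $b$ with probability at least $c$. The same therefore holds for the weighted pieces, which proves the meeting bound.

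Exchanging the two paths after their first meeting following a fixed time preserves $Q\otimes Q$. It preserves the law of two bridges by the strong Markov property, and it preserves $\Phi'+\Phi''$.

Let $Y_a$ depend only on the path in $I_a$. For $a'\ge a+2$, on the event of a meeting in $I_{a+1}$, the exchange reverses the sign of $(Y'_a-Y''_a)(Y'_{a'}-Y''_{a'})$. That event thus contributes zero to the covariance, and
$$
|\operatorname{Cov}_Q(Y_a,Y_{a'})|\le Ce^{-c\ell}\|Y_a\|_4\|Y_{a'}\|_4 .
$$
Since $Le^{-c\ell}\to0$, we obtain $\operatorname{Var}_Q(\sum_aY_a)\le C\sum_a\|Y_a\|_4^2$. With (11), this gives
$$
\operatorname{Var}_Q\langle g,W\rangle\le C\ell\|g\|_{L^2}^2\qquad(g\in L^2[0,L]). \tag{12}
$$

For $h$ we can do better. Put $\tilde h(t)=h(\lfloor t\rfloor)$. Then $\|h-\tilde h\|^2_{L^2}\le CL^{-2/d}$, and
$$
\langle\tilde h,X\rangle=-\sum_{k=1}^{L-1}\{h(k)-h(k-1)\}X_k.
$$
Each block contributes to this sum a variable with $L^4$ norm at most $C\ell^{1+1/q}L^{-1/2-1/d}$. Applying (12) to $h-\tilde h$, we conclude that
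$$
\operatorname{Var}_Q\langle h,X\rangle\le C\eta_0^2. \tag{13}
$$

*Step 4: the mean and the moment generating function.* Let $m_\beta(b)=Q_{\beta,b}\langle h,X\rangle$. Since $V$ is even, $m_\beta$ is odd.

For $g\in L^2[0,L]$ with $\int g=0$, put $\hat g(t)=\int_0^tg$. By the Cameron–Martin formula, the law of $X$ under $Q_{\beta,b-\lambda\hat g}$ is its law under $Q_{\beta,b}$ tilted by $e^{\lambda\langle g,W\rangle}$. Therefore
$$
\frac d{d\lambda}m_\beta(b-\lambda\hat g)=\operatorname{Cov}_{Q_{\beta,b-\lambda\hat g}}\big(\langle h,X\rangle,\langle g,W\rangle\big).
$$
By (12), (13) and convexity of $\mathcal G_K$, the function $m_\beta$ is $C\sqrt\ell\,\eta_0$-Lipschitz on $\mathcal G_K$ for the Cameron–Martin distance. By symmetry, $\{b\in\mathcal G_K:m_\beta(b)\le0\}$ has probability at least $1/4$. Borell's inequality with $x=\sqrt\ell$ and symmetry now give
$$
\mathbb P\{b\in\mathcal G_K,\ |m_\beta(b)|>C\eta\}\le Ce^{-\ell/4}.
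$$
On $\mathcal G_K$ we also have $|\partial_\beta m_\beta|=|\operatorname{Cov}_Q(\langle h,X\rangle,\Phi)|\le C\eta_0L$. A union bound over a grid of mesh $1/L$ shows that $\sup_{\beta\in[\beta_1,\beta_2]}|m_\beta(b)|\le C\eta$ with probability tending to one.

If $b\in\mathcal G_K$ and $|\lambda|\le M\sqrt L$, then (5) gives $b-\lambda\hat h\in\mathcal G_{K'}$ for a constant $K'$ depending on $M$. The second derivative of $\lambda\mapsto\log Q[e^{\lambda\langle h,X\rangle}]$ is the variance in (13) for that shifted path. Hence
$$
Q[e^{\lambda\langle h,X\rangle}]\le\exp\{C\eta|\lambda|+C_M\eta_0^2\lambda^2\}. \tag{14}
$$

*Step 5: return to the constraint.* Choose $\beta$ as in (9). For $a=0,\dots,\nu$, let $W^{(a)}$ follow $W''$ until the first meeting at or after the end of the first $a$ blocks, and follow $W'$ afterwards. Each $W^{(a)}$ has law $Q$. Moreover, $W^{(0)}=W'$ and $W^{(\nu)}=W''$.

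With probability $1-o(1)$, the two paths meet in every block, and all their block costs are at most $C\ell$. Consecutive paths $W^{(a)}$ then differ on at most two blocks, so their costs differ by at most $C\ell$. With probability $1/4$, we have $\Phi'\le u-1<\Phi''$. When both events occur, some $W^{(a)}$ has cost in $[u-1-C\ell,u-1]$. A union bound over $a$ gives
$$
Q(u-1-C\ell\le\Phi\le u-1)\ge c/L,
$$
and so
$$
\mathsf P(\Phi\le u-1)\ge N_\beta e^{\beta u-C\ell}.
$$
Since $N_\beta\ge N_{\beta_2}\ge e^{-CL}$, this proves the lower bound in (6). The left side of (7) is at most $N_\beta e^{\beta(u+1)}Q[e^{\lambda\langle h,X\rangle}]$, so (14) proves (7). ∎

### A.4 Proofs for Sections 3.1 and 3.2

**Proof of Proposition 3.1.** By (3) and (4), there is $\delta>0$ such that, on the good event of the observations,
$$
Z_{\varepsilon_n}(\theta_\star)\ge\mathbb P(\|B'-B\|_\infty\le\delta\mid B)-o(1).
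$$
The conditional probability is almost surely positive, and its law does not depend on $n$. By (2) and Cauchy–Schwarz, $Z_{\varepsilon_n}(\theta)\ge cZ_{\varepsilon_n}(\theta_\star)^2$ for $|v|\le1$. This proves the first claim. By Lemma A.2, the integral of $Z_{\varepsilon_n}\,d\pi$ over $|\theta-\theta_\star|>M_n\varepsilon_n^d$ is $o_{\mathbb P}(n^{-d_\theta/2})$, which proves the second. ∎

**Proof of Proposition 3.2.** Suppose that the conclusion fails. Along a subsequence, we can choose deterministic data sets for which $n^{d_\theta/2}\bar Z_{\varepsilon_n}\ge c$ and the ABC posterior of $v$ converges in total variation to some $\mathcal N(v_0,\mathcal I^{-1})$.

Along a further subsequence, $\mathcal I^{-1}S(z_{1:n})$ and the acceptance indicator converge jointly in law under $P_{\theta_\star}$. By Le Cam's third lemma, $Z_{\varepsilon_n}(\theta_\star+v/\sqrt n)$ converges for every $v$ to $(\zeta*\mathcal N(0,\mathcal I^{-1}))(v)$, for some measurable $\zeta$ with values in $[0,1]$. We may also assume that $\pi(\theta_\star)/(n^{d_\theta/2}\bar Z_{\varepsilon_n})\to a<\infty$. Then
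$$
(a\zeta)*\mathcal N(0,\mathcal I^{-1})=\mathcal N(v_0,\mathcal I^{-1}).
$$
Thus $a\zeta$ is a probability density whose Fourier transform has modulus one. This contradicts the Riemann–Lebesgue lemma. ∎

**Proof of Theorem 3.1.** If $L_n$ has a bounded subsequence, Propositions 3.1 and 3.2 show that $\Delta_n(\varepsilon_n)$ does not tend to zero in probability.

Assume now that $L_n\to\infty$, and write $Z=Z_{\varepsilon_n}$. Put $L=\lceil L_n\rceil$ and
$$
W_t=\sqrt L\,B'_{t/L},\qquad b_t=\sqrt L\,B_{t/L},\qquad V(t,x)=L^{q/2}V_n(t/L,x/\sqrt L),\qquad u=L(L/L_n)^{q/2}.
$$
Each coordinate of $L^{-1/2}\bar\phi(t/L)$ satisfies (5). The corresponding variables $\langle h,X\rangle$ form the vector $D=\int\bar\phi\,d(B'-B)$.

Condition on $(U_{1:n},B)$. With probability tending to one, this pair is good, $|S(y_{1:n})|\le\sqrt\ell$, $\|\alpha_n\|_\infty\le\ell$, and the conclusions of Lemma A.2 and Proposition A.1 hold.

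Let $\mathcal A$ be the event that the synthetic pair is good and its sample is accepted. When the synthetic pair is good, (4) gives
$$
|L^{1+q/2}n^{q/2}\mathfrak H_p^p-\Phi|\le1 .
$$
Thus $\mathcal A\subset\{\Phi\le u+1\}$, and $\mathcal A$ contains $\{\Phi\le u-1\}$ up to an event of probability $Ce^{-cL^2}$. By (6),
$$
e^{-CL}\le Z(\theta_\star)\le e^{-cL}. \tag{15}
$$

Define
$$
R(v)=\frac{Z(\theta_\star+v/\sqrt n)}{Z(\theta_\star)},\qquad R_0(v)=\exp\big\{v\cdot S(y_{1:n})-\tfrac12v^\top\mathcal Iv\big\},
$$
with $R=0$ outside the parameter space. By (15) and Lemma A.2, there is a constant $M$ such that $R(v)\le e^{-c|v|^2}$ for $|v|\ge M\sqrt L$.

For $|v|\le M\sqrt L$, Taylor expansion and Lemma A.3 give, on $\mathcal A$,
$$
\frac{dP_\theta}{dP_{\theta_\star}}(z_{1:n})=R_0(v)\,e^{v\cdot D}\{1+O(L^{-3})\}.
$$
By (2) and Cauchy–Schwarz, the bad event contributes $O(e^{-cL^2})$ to $Z(\theta)$. Hence
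$$
R(v)=\{1+O(L^{-3})\}\,R_0(v)\,\mathbb E[e^{v\cdot D}\mid\mathcal A]+O(e^{-cL^2}). \tag{16}
$$
Apply (7), with $d_\theta M$ in place of $M$, and Hölder's inequality over the coordinates. This gives
$$
\mathbb E[e^{v\cdot D}\mid\mathcal A]\le\exp\{C(\ell+\eta^2|v|^2)\}. \tag{17}
$$
Since $\eta\to0$, we conclude that $R(v)+R_0(v)\le Ce^{-c|v|^2}$ for all $|v|\ge\ell$.

For smaller $v$, use (17) at $\pm\sqrt\ell/\eta$ times each coordinate vector. This is allowed because $\sqrt\ell/\eta\le L^{1/d}\le\sqrt L$. We obtain $\mathbb E[\exp(\sqrt\ell|D_j|/\eta)\mid\mathcal A]\le e^{C\ell}$. Jensen's inequality then gives
$$
\mathbb E\big[\exp\{|D_j|/(\eta\sqrt\ell)\}\mid\mathcal A\big]\le C.
$$
As $\eta\ell^{3/2}\to0$, it follows that $|\mathbb E[e^{v\cdot D}\mid\mathcal A]-1|\le C\eta\sqrt\ell\,|v|$ for $|v|\le\ell$.

Combining these estimates with (16) and the Lipschitz continuity of the prior,
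$$
\int\Big|\frac{\pi(\theta_\star+v/\sqrt n)}{\pi(\theta_\star)}R(v)-R_0(v)\Big|\,dv\le C\eta\sqrt\ell\int(1+|v|)R_0(v)\,dv+Ce^{-c\ell^2}.
$$
The right side is $O_{\mathbb P}(\eta\sqrt\ell)$ because $S(y_{1:n})$ is tight. Also $\int R_0\ge c$, and $R_0$ is proportional to the density of $\mathcal N(\mathcal I^{-1}S(y_{1:n}),\mathcal I^{-1})$. Normalizing and comparing with the Laplace approximation proves the error bound, since $\eta\sqrt\ell\asymp L^{-1/d}(\log L)^{4+2d/p}$.

Finally, $\bar Z_{\varepsilon_n}=\{1+o_{\mathbb P}(1)\}\,n^{-d_\theta/2}\pi(\theta_\star)Z(\theta_\star)\int R_0$. The bounds on the cost follow from (15). ∎

### A.5 The Wasserstein distance

Let $d\ge5$. Set $w=n^{-1/d}$, $\varrho(a)=|a|^p$, $F(z)=n\mathcal W_p(y_{1:n},z)^p$ and $\mathsf d(x)=\min_j|x-y_j|$. We use the elementary bounds
$$
0\le\varrho(a+e)-\varrho(a)-e\cdot\nabla\varrho(a)\le C|e|^2(|a|+|e|)^{p-2}\quad(a\neq0),\qquad\int_{\mathcal Y}\mathsf d^{p-2}\le Cw^{p-2}. \tag{18}
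$$
The second follows from $\operatorname{vol}\{\mathsf d\le s\}\le Cns^d$.

Let $T_\theta$ send the uniform law on $\mathcal Y$ to $\mu_\theta$ by successive conditional quantiles. By the implicit function theorem, its first two derivatives in $\theta$ are uniformly bounded. In particular, $\mathcal W_p(\mu_\theta,\mu_{\theta_\star})\le C|\theta-\theta_\star|$. The Fournier–Guillin bound and McDiarmid's inequality for the observations then give, with probability tending to one,
$$
\sup_{|\theta-\theta_\star|\le w}E_\theta F\le Cnw^p. \tag{19}
$$
Call an observation $\lambda$-isolated if no other observation lies within distance $\lambda w$. For each fixed $\lambda>0$, with probability tending to one, all but $Cn\lambda^d$ observations are $\lambda$-isolated. This follows from Chebyshev's inequality for the number of close pairs.

The main estimate says that the lower tail of $F$ varies slowly.

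**Lemma A.4.** *With probability tending to one, for all $|\theta-\theta_\star|\le w$, $u\in\mathbb R$ and $1\le t\le cnw^{2p}$,*
$$
P_\theta\big(F\le u+cw^p\sqrt{n/t}\big)\le2P_\theta(F\le u)+Ce^{-t}.
$$

*Proof.* We show that pushing close synthetic points apart reduces $F$, while changing their law very little.

*Step 1: the perturbation.* Divide $\mathcal Y$ into cubic cells of side $r=1/\lceil1/(\delta w)\rceil$, where the small constant $\delta$ will be chosen last. A *pair* consists of two synthetic points that are the only ones in their cell. It is *central* if both lie in the concentric cube of side $r/2$. Write its points as $x\pm e$. Let $z^\circ$ be obtained from $z$ by collapsing every central pair to a double point at its midpoint.

Take a smooth $\chi$ with values in $[0,1]$ that equals one on the concentric cubes, vanishes near the cell boundaries, and satisfies $|\nabla\chi|\le C/r$. Define a vector field on $\mathcal Y^n$ by
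$$
A_i(z)=\chi(z_i)\chi(z_j)(z_i-z_j)/2\quad\text{if }\{z_i,z_j\}\text{ is a pair},
$$
and $A_i=0$ otherwise. Put $\mathcal E=\sum_{\rm pairs}r^2(\mathsf d(x)+r)^{p-2}$.

Suppose that a pair is matched to $y',y''$ in the optimal assignment for $z$, and let
$$
\omega(s)=\varrho(x+se-y')+\varrho(x-se-y'').
$$
Optimality gives $\omega(1)\le\omega(-1)$. Applying (18) at $s=1$, with increments $-2$ and $-1$, gives
$$
\omega'(1)\le\min\{0,\ \omega(1)-\omega(0)\}+Cr^2(\mathsf d(x)+r)^{p-2}.
$$
The same assignment is feasible for $z^\circ$. Summing over the pairs, we find that almost everywhere
$$
-A\cdot\nabla F\ge Y:=F(z^\circ)-F(z)-C\mathcal E. \tag{20}
$$
Changing one $z_i$ changes only a bounded number of coordinates of $z^\circ$. So $Y$ has differences bounded by a constant.

*Step 2: the mean gain.* Now take the optimal assignment for $z^\circ$. It is almost surely unique, up to exchanging the copies of a double point. Indeed, the distinct locations have a joint density, and for almost every data set the cost difference between two assignments is a nonconstant analytic function of them away from the observations.

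For a double point $x$ with partners $y',y''$, put $\Gamma=\nabla\varrho(x-y')-\nabla\varrho(x-y'')$. Reopen each central pair and use the better of its two assignments to these partners. By (18),
$$
Y\ge\sum_{\rm central\ pairs}|e\cdot\Gamma|-C\mathcal E,\qquad E_\theta\mathcal E\le Cn^2r^{d+2}w^{p-2}\le C\delta^{d+2}nw^p. \tag{21}
$$

Put $\mathcal R=(z_3,\dots,z_n)^\circ$. Call $x$ *vacant* if its cell contains none of $z_3,\dots,z_n$. For such $x$, define $\Gamma(x)$ from the configuration $(x,x,\mathcal R)$. We claim that there is $\tau>0$, independent of small $\delta$, such that
$$
E_\theta\operatorname{vol}\{x\text{ vacant}:|\Gamma(x)|<\tau w^{p-1}\}\le4^{-d}/2. \tag{22}
$$

Assume (22) for the moment. The concentric cubes of side $r/4$ have total volume $4^{-d}$, and the occupied cells have volume at most $\delta^d$. Integrate over $z_1=x+e$ and $z_2=x-e$, with $x$ vacant in one of these cubes and $|e|\le r/8$. The sum in (21) then has expectation at least $cn^2r^{d+1}\tau w^{p-1}$. Fixing $\delta$ small enough gives
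$$
E_\theta Y\ge(c\tau\delta^{d+1}-C\delta^{d+2})nw^p\ge2c_1nw^p \tag{23}
$$
for a constant $c_1>0$.

*Step 3: proof of (22).* Let $y'$ be the nearer partner of $x$. We first show that it is usually within distance $Kw$, for a large constant $K$.

If one copy of $x$ is replaced by any $x'$, some optimal assignment lets the remaining copy keep one of its partners. To see this, superpose optimal assignments for $(x,x,\mathcal R)$ and $(x,x',\mathcal R)$. Follow the alternating path from $x'$ until it first reaches $x$, and exchange the two assignments along it. The results are feasible and have the same total cost, so both are optimal. In the new assignment for $(x,x',\mathcal R)$, the point $x$ keeps a former partner.

Draw $x'$ from $\mu_\theta$. For small $\delta$, with probability at least $1/2$ it lies in another empty cell, and then $(x,x',\mathcal R)=(x,x',z_3,\dots,z_n)^\circ$. By uniqueness, exchangeability, Markov's inequality and (19),
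$$
E_\theta\operatorname{vol}\{x\text{ vacant}:|x-y'|>Kw\}\le\frac{C\,E_\theta F(z^\circ)}{n(Kw)^p}\le CK^{-p}.
$$
The points within distance $Kw$ of an observation that is not $\lambda$-isolated have volume at most $C\lambda^dK^d$. Choose $K$, and then $\lambda$, so that these two bounds sum to at most $4^{-d}/4$.

It remains to consider $|x-y'|\le Kw$ with $y'$ $\lambda$-isolated. If $p>1$, the map $\nabla\varrho$ is a homeomorphism of $\mathbb R^d$, homogeneous of degree $p-1$. Since $|y'-y''|\ge\lambda w$, compactness gives $|\Gamma|\ge\tau w^{p-1}$ for some $\tau=\tau(K,\lambda)>0$.

If $p=1$, then $\Gamma$ is a difference of unit vectors. As $y'$ is the nearer partner, $|\Gamma|<\tau$ implies
$$
|x-y''|-|y'-y''|\ge(1-\tau)|x-y'|.
$$
For an observation $y\ne y'$, let $\psi(y)$ be the optimal cost of matching $\mathcal R$ to the observations other than $y'$ and $y$. Then $y''$ minimizes $|x-y|+\psi(y)$. Let $\bar y$ minimize $|y'-y|+\psi(y)$, and note that $\bar y$ depends only on $\mathcal R$ and $y'$. Adding the two minimality inequalities gives
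$$
|x-\bar y|-|y'-\bar y|\ge|x-y''|-|y'-y''|\ge(1-\tau)|x-y'|.
$$
Since $|y'-\bar y|\ge\lambda w$, the angle between $x-y'$ and $y'-\bar y$ has cosine at least $1-\tau(1+K/\lambda)$. Thus $x$ lies in a cone with apex $y'$, radius $Kw$ and an axis that does not depend on $x$. The total volume of these cones, over the $n$ choices of $y'$, tends to zero with $\tau$, uniformly in $n$. This proves (22).

*Step 4: integration by parts.* Let
$$
\Xi=\operatorname{div}A+\sum_iA_i\cdot\nabla\log f_\theta(z_i).
$$
Condition on the cell containing each $z_i$. Then $A$ is smooth and compactly supported in the coordinates that it moves. Hence $\Xi$ is a sum of at most $n$ independent, bounded, centered variables, and
$$
E_\theta[A\cdot\nabla(g\circ F)]=-E_\theta[g(F)\,\Xi]
$$
for every Lipschitz $g$. Take $g$ equal to one below $u$, zero above $u+T$, and linear in between. The law of $F$ has no atoms, since $\nabla F\neq0$ almost everywhere. By (20) and Hoeffding's inequality,
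$$
E_\theta[Y;\ u<F\le u+T]\le CT\sqrt{nt}\,\{P_\theta(F\le u+T)+e^{-t}\}.
$$
By (23) and McDiarmid's inequality, $E_\theta(c_1nw^p-Y)_+\le C\sqrt n\exp(-cnw^{2p})$. The left side above is therefore at least
$$
c_1nw^pP_\theta(u<F\le u+T)-C\sqrt n\,e^{-t}.
$$
Since $\sqrt n\le nw^p$, taking $T=cw^p\sqrt{n/t}$ with $c$ small proves the lemma. ∎

**Proof of Theorem 3.2.** Couple the synthetic samples $z^\theta$ through the maps $T_\theta$. Use the optimal assignment for $z^\theta$ also for $z^{\theta+h}$ and $z^{\theta-h}$. The terms linear in $h$ cancel, so (18) gives
$$
F(z^{\theta+h})+F(z^{\theta-h})-2F(z^\theta)\le C|h|^2\sum_i(\mathsf d(z_i^\theta)+|h|)^{p-2}.
$$
The summands are independent, bounded by $|h|^{p-2}$, and have mean at most $Cw^{p-2}$. By Bernstein's inequality, outside an event of probability $e^{-t}$ the right side is at most
$$
C\big(n|h|^2w^{p-2}+t|h|^p\big). \tag{24}
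$$

Choose $M$ so that, for large $n$ and with probability at least $1-\alpha/2$, the exact posterior gives mass at least $1-\alpha/2$ to $\mathcal B=\{|\theta-\theta_\star|\le M/\sqrt n\}$. Let $J=\lceil12/\alpha\rceil$. For $1\le j\le J$, let $h_j$ be $3jM/\sqrt n$ times a fixed unit vector. The $2J$ balls $\mathcal B\pm h_j$ are disjoint, and for large $n$ they lie within distance $w$ of $\theta_\star$.

Take $t=c'n^\xi$. By the definition of $\xi$, if $c'$ is small enough in terms of $JM$, then (24) at $h=h_j$ is at most the increment $cw^p\sqrt{n/t}$ in Lemma A.4. Outside the exceptional event, $F(z^\theta)\le n\varepsilon^p$ then forces one of the two costs $F(z^{\theta\pm h_j})$ to be at most $n\varepsilon^p$ plus that increment. By Lemma A.4, for all $\theta\in\mathcal B$ and $\varepsilon>0$,
$$
Z_\varepsilon(\theta)\le2Z_\varepsilon(\theta+h_j)+2Z_\varepsilon(\theta-h_j)+Ce^{-t}.
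$$
Integrate against the prior over $\mathcal B$ and sum over $j$. The prior density varies by a factor $1+o(1)$ across these balls, so
$$
J\,\pi^\varepsilon_{y_{1:n}}(\mathcal B)\le3+CJe^{-t}/\bar Z_\varepsilon.
$$
If $\Delta_n(\varepsilon)\le1-\alpha$, the left side is at least $J\alpha/2\ge6$. Hence $\bar Z_\varepsilon\le CJe^{-t}$.

Finally, the likelihood ratio between two parameters at distance at most $1/n$ is bounded by a constant. As $\mathcal H$ is a convex body and the prior density is bounded below,
$$
\sup_\theta Z_\varepsilon(\theta)\le Cn^{d_\theta}\bar Z_\varepsilon\le CJn^{d_\theta}\exp(-c'n^\xi).
$$
This proves the theorem with $c_\alpha=c'/2$. ∎
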